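# One-sided inference on the minimum clinically important difference and the exact price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum clinically important difference (MCID) is the value of a diagnostic measure at which the probability of a patient-reported benefit crosses one half. Syring and Martin showed that it can be estimated at the rate $n^{-1/(1+2\gamma)}$, without knowing $\gamma$, when this probability leaves one half at least as fast as a power $\gamma$ on both sides. We ask what is possible when this holds on one side only. No scaling of the Gibbs posterior exploits the steeper side, but a mixture of Gibbs posterior odds does, and it gives a finite-sample confidence bound. Not knowing $\gamma$ now has a price, which we determine exactly. An information budget of $d(\gamma)\log\log n$ suffices at every $\gamma$ if and only if, for each $s$, the set $\{d\le s\}$ has packing dimension at most $s$. A confidence bound can keep the unpenalized rate on a set of indices if and only if that set is countable. When the steep side is unknown, a countable set costs an arbitrarily slowly growing factor, while for an uncountable set no prescribed factor $n^{o(1)}$ is enough. None of the lower bounds assumes uniformity over distributions.

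## 1 Introduction

A change in a diagnostic score matters to patients only if they can feel it. The *minimum clinically important difference* (MCID) is the cutoff above which they are more likely than not to report a benefit. Hedayat et al. (2015) expressed it as the minimizer of a misclassification risk, and Syring and Martin (2017) used that risk to build a Gibbs posterior. The latter authors proved that the M-estimator and the posterior both converge at the rate $n^{-1/(1+2\gamma)}$. Here $\gamma$ is their "ease of identification" index, which is small when the probability of benefit changes quickly at the MCID.

Their index is defined by a minimum over the two sides of the MCID. In their own example the two sides have different exponents, and the steeper one does not appear in the rate. Yet a curve that rises sharply on one side would seem to mark the crossing point, however flat it is on the other. The same question arises when one wants to certify that an effect exceeds the MCID. That requires only an upper confidence bound, and the evidence for such a bound comes from patients above the cutoff. So, is one steep side enough?

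In this paper we answer that question for each of its three readings. If the steep side is known, then its rate is attainable, which is a polynomial improvement in the example just mentioned. Adaptation to $\gamma$ is no longer free, however, and its exact cost over a set of indices is the packing dimension of that set times $\log\log n$. If the steep side is fixed but unknown, then the exponent is still attainable, but there is a sharp divide between countable and uncountable sets of indices. If the steep side may change with the scale, then the cube-root rate cannot be improved, however small $\gamma$ is.

Some comments on earlier work will help to place these results. Later theory for Gibbs posteriors (Syring and Martin 2023) and for adaptive confidence sets for risk minimizers (Takatsu and Kuchibhotla 2025) rests on growth of the risk in every direction, so its rates are those of the flatter side. Mallik et al. (2013) estimate the point where a regression function leaves a flat baseline, attaining the one-sided rate with a bandwidth that depends on the exponent. That adaptation can carry a cost goes back to Lepski (1990), and iterated-logarithm costs are familiar in testing (Spokoiny 1996; Ingster and Suslina 2003).

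The closest result we know is due to Armstrong (2015); see also Kwon and Kwon (2020). Armstrong shows that adaptive one-sided inference on the value of a monotone function at a boundary point loses a power of $\log\log n$, in contrast with interior points (Cai et al. 2013). That result gives the order of a minimax loss over a range of exponents. For the crossing point, we obtain the exact constant and describe every attainable way of distributing the loss over the exponents. We also prove that the loss persists when $P$ is held fixed as $n\to\infty$, as it is in the theorems of Syring and Martin (2017). This does not follow from a minimax bound, since fixed-$P$ rates can be better than minimax ones (Brown et al. 1997).

Section 2 sets up the problem. Section 3 constructs the confidence bound and finds the price of adaptation when the steep side is known, and Section 4 treats the other two readings. Examples follow in Section 5 and closing remarks in Section 6. The proofs are in the Appendix.

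## 2 Minimum clinically important difference

### 2.1 Notation and definitions

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\sim P$, where $X$ is the diagnostic measure and $Y\in\{-1,1\}$ is the patient's report. Put
$$\eta(x)=P(Y=1\mid X=x),\qquad m(x)=2\eta(x)-1.$$
The loss is $\ell_\theta(x,y)=\frac12\{1-y\,\mathrm{sign}(x-\theta)\}$, with $\mathrm{sign}(0)=1$. Its expectation is $R(\theta)$ and its sample average is $R_n(\theta)$.

**Assumption 1.** The function $m$ is non-decreasing, negative to the left of a point $\theta^\star$, and positive to its right. The variable $X$ has a density $p$ that is continuous and positive near $\theta^\star$.

Let $\mathscr P$ be the set of distributions satisfying Assumption 1. For these,
$$R(\theta)-R(\theta^\star)=\int_{\theta^\star}^{\theta}m(x)p(x)\,dx, \tag{1}$$
so the MCID $\theta^\star$ is the unique, well-separated minimizer of $R$. The M-estimator minimizes $R_n$. The Gibbs posterior with scale $\omega$ and prior $\Pi$ is $\Pi_{n,\omega}(d\theta)\propto e^{-\omega nR_n(\theta)}\Pi(d\theta)$.

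### 2.2 One-sided versions of the index

For $\gamma\in(0,1)$ and $c>0$, let $\mathscr P^{\pm}(\gamma,c)$ consist of those $P\in\mathscr P$ for which
$$|m(\theta^\star\pm u)|\ge cu^\gamma\quad\text{for all small }u>0, \tag{2}$$
with the indicated sign. Write $\mathscr P^\pm_\gamma=\bigcup_{c>0}\mathscr P^\pm(\gamma,c)$.

When $\eta(\theta^\star)=\frac12$, the growth condition of Syring and Martin (2017) says that $P\in\mathscr P_\gamma^+\cap\mathscr P_\gamma^-$. Our three relaxations are $\mathscr P^+_\gamma$, then $\mathscr P_\gamma^+\cup\mathscr P_\gamma^-$, and finally the class $\mathscr P_\gamma^{\max}$ obtained by changing their minimum to a maximum:
$$\max\{|m(\theta^\star-u)|,\ |m(\theta^\star+u)|\}\ge cu^\gamma\quad\text{for some $c>0$ and all small }u>0. \tag{3}$$

### 2.3 On measuring the price of adaptation

For $P\in\mathscr P^+(\gamma,c)$ and $\lambda>0$, define
$$r_n(\gamma,\lambda)=\left\{\frac{2(1+2\gamma)\lambda}{n\,p(\theta^\star)\,c^2}\right\}^{1/(1+2\gamma)}. \tag{4}$$
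This solves $\frac12np(\theta^\star)\int_0^r(cu^\gamma)^2du=\lambda$. So, to first order, the reports from $[\theta^\star,\theta^\star+r_n]$ carry Kullback–Leibler information at least $\lambda$ against fair coin tosses. Bounded $\lambda$ corresponds to the rate $n^{-1/(1+2\gamma)}$.

Write $L_n=\log\log n$. The *price* at $\gamma$ of an estimator sequence $T_n$ is the infimum of those $s>0$ such that
$$P\{|T_n-\theta^\star|>r_n(\gamma,sL_n)\}\to0\quad\text{for every $c>0$ and every }P\in\mathscr P^+(\gamma,c). \tag{5}$$
The price is infinite if there is no such $s$.

We call $T_n$ an *asymptotic upper bound* of level $1-\alpha$ if $\liminf_nP(T_n\ge\theta^\star)\ge1-\alpha$ for each $P\in\mathscr P$. Its price is defined with $T_n-\theta^\star$ in place of $|T_n-\theta^\star|$ in (5). All these limits are taken at a fixed $P$, and statistics may take infinite values.

For $\Gamma\subset(0,1)$, let $\mathcal N(\Gamma,\delta)$ be the largest size of a $\delta$-separated subset. The upper box dimension and the packing dimension are
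$$\overline{\dim}_B\Gamma=\limsup_{\delta\downarrow0}\frac{\log\mathcal N(\Gamma,\delta)}{\log(1/\delta)},\qquad \dim_P\Gamma=\inf\Big\{\sup_i\overline{\dim}_B\Gamma_i:\ \Gamma\subset\bigcup_{i=1}^\infty\Gamma_i\Big\};$$
see Falconer (2003, Chapter 3). Countable sets, including the empty set, have packing dimension zero. Sets of packing dimension less than one are Lebesgue-null.

## 3 A confidence bound from Gibbs posterior odds

### 3.1 Motivation

Take $X\sim\mathsf{Unif}(-1,1)$ and the example of Syring and Martin (2017), which in our notation is
$$m(x)=-|x|^{\gamma_-}\ \ (x<0),\qquad m(x)=x^{\gamma_+}\ \ (x\ge0),\qquad 0<\gamma_+<\gamma_-<1. \tag{6}$$
They obtain the rate $n^{-1/(1+2\gamma_-)}$. Neither a sharper analysis nor a data-driven scale can improve on this for their procedures.

**Proposition 1.** *In example (6), let the prior have a density that is continuous and positive near zero, and let $\delta_n=o(n^{-1/(1+2\gamma_-)})$. Then*
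$$\sup_{\omega\ge0}\Pi_{n,\omega}([-\delta_n,\delta_n])=o_P(1).$$
*Moreover, with probability tending to one, no minimizer of $R_n$ lies in $[-\delta_n,\delta_n]$.*

*Proof.* See Appendix A.2. ∎

The posterior follows chance dips of the empirical risk on the flat side. To avoid them, we look for the largest cutoff that the patients just below it do not contradict.

### 3.2 Construction

Order the sample so that $X_{(1)}<\dots<X_{(n)}$, let $Y_{(i)}$ be the accompanying reports, and set $X_{(n+1)}=\infty$. For $g\in(0,1)$ and integers $j,l\ge1$, define a window length and patient-specific scales by
$$k=\lceil j\,n^{2g/(1+2g)}\rceil,\qquad \omega_i=\Big\{\frac{2(1+2g)l}{k}\Big\}^{1/2}\Big(\frac ik\Big)^g,\quad i=1,\dots,k.$$
For $t=0,\dots,n$, put
$$G_t(g,j,l)=\exp\Big\{\sum_{i=1}^k\big(\omega_iY_{(t-k+i)}-\tfrac12\omega_i^2\big)\Big\}\quad\text{if }k\le t,$$
and $G_t(g,j,l)=0$ otherwise.

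To interpret this, take cutoffs $\theta'<\theta$ separated by exactly these $k$ patients, for each of whom $\ell_\theta-\ell_{\theta'}=Y$. Scale their losses by $\omega_1,\dots,\omega_k$. Then $G_t$ is the flat-prior Gibbs posterior odds of $\theta'$ against $\theta$, discounted by $\exp(-\frac12\sum\omega_i^2)$.

Given a prior $\mu$ on $(0,1)$ for the *index*, and $\alpha\in(0,1)$, define
$$E_t=\int\sum_{j,l\ge1}\frac{G_t(g,j,l)}{j(j+1)\,l(l+1)}\,\mu(dg),\qquad \hat t=\max\{t:E_t<1/\alpha\},\qquad U_n=X_{(\hat t+1)}. \tag{7}$$
The maximum exists because $E_0=0$.

Averaging in this way is the method of mixtures of Robbins (1970). Windows weighted by the shape of the extremal alternative appear in Dümbgen and Spokoiny (2001), and Dey et al. (2024) use Gibbs posterior odds as e-values in a different way.

### 3.3 Validity and convergence rates

**Theorem 1.** *(a) For all $n$, $\mu$, $\alpha$ and $P\in\mathscr P$, we have $P(U_n\ge\theta^\star)\ge1-\alpha$.*

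*(b) Let $P\in\mathscr P^+(\gamma,c)$, fix $M>0$, and put $V_n=\{g:|g-\gamma|\le M/\log n\}$. Allow $\mu=\mu_n$ and $\alpha=\alpha_n$ to depend on $n$. If $\lambda_n\to\infty$, $\lambda_n=o(n)$ and*
$$\limsup_n\frac1{\lambda_n}\log\frac1{\alpha_n\,\mu_n(V_n)}<1, \tag{8}$$
*then $P\{U_n\le\theta^\star+r_n(\gamma,\lambda_n)\}\to1$.*

*Proof.* See Appendix A.2. ∎

Thus the information needed is the code length, under $\mu$, of the index $\gamma$ described to precision $1/\log n$. For uniform $\mu$, this length is $(1+o(1))L_n$, so the price is at most one at every $\gamma$. With $\alpha_n=1/L_n$ for large $n$, the bound is also an estimator with price at most one.

The logarithm can be removed when (2) is matched by an upper bound, as it is in (6). This is analogous to the role of self-similarity for confidence bands (Giné and Nickl 2010).

**Corollary 1.** *For each $\alpha$ there is an upper bound $U_n'$ with coverage at least $1-\alpha$ for all $n$ and $P\in\mathscr P$, and with price at most one at every $\gamma$, such that*
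$$(U_n'-\theta^\star)^+=O_P(n^{-1/(1+2\gamma)})$$
*whenever $\gamma\in(0,1)$ and $m(\theta^\star+u)/u^\gamma$ is bounded away from zero and infinity as $u\downarrow0$.*

*Proof.* See Appendix A.2. ∎

### 3.4 On choosing the prior for the index

A merit of the analysis in Syring and Martin (2017) is that it needs no upper bound on the growth of $\eta$. In that generality, a prior can lower the price at some indices by favoring them. Our main result says exactly how far this can go, and that no other method goes further.

**Theorem 2.** *Let $d:(0,1)\to[0,\infty]$ be any function and let $\alpha\in(0,\frac13)$. The following are equivalent.*

1. *Some estimator has price at most $d(\gamma)$ at every $\gamma$.*
2. *Some asymptotic upper bound of level $1-\alpha$ has price at most $d(\gamma)$ at every $\gamma$.*
3. *For every $s\ge0$,* $\ \dim_P\{\gamma:d(\gamma)\le s\}\le s$.

*When these hold, both procedures can be taken of the form (7), with one prior $\mu$ that does not depend on $n$.*

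*Proof.* See Appendix A.2. ∎

Taking $d$ constant on a set $\Gamma$ and infinite elsewhere shows that the smallest price attainable throughout $\Gamma$ is exactly $\dim_P\Gamma$. Taking $d$ to be the price of a given procedure shows that this price is at least one at Lebesgue-almost every $\gamma$. So no competitor improves on the constant of the uniform prior outside a null set.

A price of zero still allows an unbounded factor in the rate. The next result identifies when there need be no such factor.

**Theorem 3.** *Let $\Gamma\subset(0,1)$ and $\alpha\in(0,\frac13)$. There is an asymptotic upper bound $T_n$ of level $1-\alpha$ with*
$$(T_n-\theta^\star)^+=O_P(n^{-1/(1+2\gamma)})\quad\text{for all }\gamma\in\Gamma,\ P\in\mathscr P^+_\gamma$$
*if and only if $\Gamma$ is countable. In that case (7) works, with any $\mu$ that has an atom at each point of $\Gamma$.*

*Proof.* See Appendix A.2. ∎

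The distributions used in all our lower bounds have a uniform design and satisfy $\eta(y)-\eta(x)\ge(y-x)/8$ for $x<y$ in the support. They therefore meet the assumptions of Syring and Martin (2017) with index one. The difficulty does not come from an exactly flat side.

## 4 When the steep side is not known

Suppose that $\eta$ rises sharply, stays near one half over a short interval, and then rises sharply again. The MCID could be at either end of the interval, and the data from the interval may not show which. If the steep side is the same at all scales, then coarser scales can settle the matter. How well they do so depends on countability.

**Theorem 4.** *Let $\Gamma\subset(0,1)$.*

*(a) If $\Gamma$ is countable, then for every $a_n\to\infty$ there is an estimator with*
$$T_n-\theta^\star=O_P(a_nn^{-1/(1+2\gamma)})\quad\text{for all }\gamma\in\Gamma,\ P\in\mathscr P_\gamma^+\cup\mathscr P_\gamma^-.$$

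*(b) Suppose $\Gamma$ is uncountable, and prescribe for each $\gamma\in\Gamma$ any sequence $b_n(\gamma)=n^{-1/(1+2\gamma)+o(1)}$. Then no estimator satisfies*
$$T_n-\theta^\star=O_P(b_n(\gamma))\quad\text{for all }\gamma\in\Gamma,\ P\in\mathscr P_\gamma^+\cup\mathscr P_\gamma^-.$$

*Proof.* See Appendix A.3. ∎

The classes increase with $\gamma$. Applying part (a) to the rationals with $a_n=\log n$ therefore gives one estimator whose error is $O_P(n^{-1/(1+2\gamma)+\varepsilon})$ for every real $\gamma\in(0,1)$, every $\varepsilon>0$ and either steep side. By part (b), the factor $n^\varepsilon$ cannot be replaced by a power of $\log n$, or by any other subpolynomial factor that does not depend on $P$.

Under (3), coarser scales are no guide to the steep side, and the gain disappears.

**Theorem 5.** *For every $\gamma\in(0,1)$ and every estimator $T_n$, there is a $P\in\mathscr P_\gamma^{\max}$, satisfying the assumptions of Syring and Martin (2017) with index one, such that*
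$$\limsup_nP\big(|T_n-\theta^\star|>\tfrac1{10}n^{-1/3}\big)\ge\tfrac13.$$

*Proof.* See Appendix A.3. ∎

The M-estimator already attains the rate $n^{-1/3}$ at such a $P$.

## 5 Examples

*Example 1.* In (6), take $\gamma_-=3/4$ and $\gamma_+=1/4$. The M-estimator and every scaled Gibbs posterior are limited to the rate $n^{-2/5}$. With the uniform prior, $U_n$ exceeds the MCID by at most $(1+o_P(1))(6L_n/n)^{2/3}$. The bound of Corollary 1 exceeds it by $O_P(n^{-2/3})$.

*Example 2.* Let $\Gamma$ be the rationals in $(0,1)$. One finite-sample confidence bound has the unpenalized rate on $\mathscr P^+_\gamma$ for every $\gamma\in\Gamma$, although $\Gamma$ is dense.

*Example 3.* Let $\Gamma$ be the middle-thirds Cantor set with $0$ and $1$ removed. With the side known, the best price throughout $\Gamma$ is $\log2/\log3$. With the side unknown, no prescribed subpolynomial factor suffices.

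## 6 Conclusion

One steep side does locate the MCID at its own exponent, provided it is the same side at all scales. What the second steep side supplies is free adaptation. With only one steep side, and that side known, the cost is the length of a description of $\gamma$ to precision $1/\log n$. This is why a fractal dimension appears in the optimal constant.

Apart from the coverage statements, our results are asymptotic, and we make no claim about accuracy at the sample sizes of clinical trials. In particular, the estimator in Theorem 4(a) is meant as an existence proof. The corresponding question for a personalized MCID, where the steep side could vary with the covariates, remains open.

## Appendix A. Technical details and proofs

### A.1 Preliminary results

For the lower bounds we take $X\sim\mathsf{Unif}(0,1)$. Consider the right-continuous functions $m:(0,1)\to[-1,1]$ for which $m(x)-x/4$ is non-decreasing. By Helly's theorem they form a compact subset of $L_1$. Convergence in this set implies convergence at each continuity point of the limit, also along arguments that converge to that point.

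Let $\mathscr M$ be the relatively open subset of functions taking both signs, and fix a countable base for its topology. Each $m\in\mathscr M$ defines a distribution $P_m\in\mathscr P$. Its MCID, $\theta(m)=\inf\{x:m(x)\ge0\}$, is continuous in $m$.

Let $\mathscr M^\pm(\gamma,c)$ and $\mathscr M^{\max}(\gamma,c)$ be the subsets on which (2) and (3), respectively, hold for *every* $u>0$ such that the arguments lie in $(0,1)$. These sets are closed in $\mathscr M$. Indeed, the inequalities pass to the limit at continuity points and extend to the other $u$ by monotonicity. The sets increase with $\gamma$. We abbreviate $\mathscr M^+_\gamma=\mathscr M^+(\gamma,\frac14)$.

The first lemma turns pointwise statements into locally uniform ones. Category arguments have been used for this purpose before; see, e.g., Pfanzagl (1998).

**Lemma 1.** *Let $\mathscr F\subset\mathscr M$ be closed, let $B_0$ be an open set meeting $\mathscr F$, and let $e_{n,N}\ge0$. Suppose that for each $m\in\mathscr F$ there is an integer $N$ such that*
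$$P_m\{|T_n-\theta(m)|>e_{n,N}\}\le\tfrac13\quad\text{for all }n\ge N. \tag{9}$$
*Then there are a basic open set $B\subset B_0$ meeting $\mathscr F$ and a single $N$ such that (9) holds for all $m\in B\cap\mathscr F$.*

*Proof.* The laws of the sample under $m$ and $m'$ are within $n\|m-m'\|_1$ in total variation, and $\theta(\cdot)$ is continuous. Hence the probability in (9) is lower semicontinuous in $m$. For each $N$, the set where (9) holds is therefore closed. These countably many sets cover the non-empty, locally compact space $\mathscr F\cap B_0$. By Baire's theorem, one of them has non-empty interior in that space. ∎

Next we build competing hypotheses inside an arbitrary open set. For $m\in\mathscr M$ with $\theta_0=\theta(m)$, and $\varepsilon\in(0,1)$, put
$$m^\varepsilon(x)=(1-\varepsilon)m(x)+\varepsilon\big\{\tfrac14(x-\theta_0)+\tfrac12\mathrm{sign}(x-\theta_0)\big\}.$$
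The function in braces belongs to all the classes above with $c\le\frac14$, so none of those classes is empty. Also $m^\varepsilon\in\mathscr M$, $\theta(m^\varepsilon)=\theta_0$ and $|m^\varepsilon|\ge\varepsilon/2$. For $c\le\frac14$,
$$|m(x)|\ge c|x-\theta_0|^\gamma\quad\Longrightarrow\quad|m^\varepsilon(x)|\ge c|x-\theta_0|^\gamma+\varepsilon/4. \tag{10}$$

For $0<w\le\rho<\theta_0$, let $f_\rho$ equal $(x-\theta_0)/4$ on $[\theta_0-\rho,\theta_0)$ and equal $m^\varepsilon$ elsewhere. Define
$$f_{\rho,w,g}=f_\rho+h_{w,g},\qquad h_{w,g}(x)=\tfrac14\{w+(x-\theta_0+w)^g\}\,1\{\theta_0-w\le x<\theta_0\}.$$

**Lemma 2.** *Let $B$ be open, $m\in B$ and $\gamma_0\in(0,1)$. There are $\varepsilon,\rho_0>0$ such that the following hold whenever $0<w\le\rho\le\rho_0$ and $g\in[\gamma_0,1]$. The functions $f_\rho$ and $f_{\rho,w,g}$ belong to $B$, with MCIDs $\theta_0$ and $\theta_0-w$. Moreover:*

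*(a) If $m\in\mathscr M_\gamma^+$ and $g\ge\gamma$, then $f_\rho\in\mathscr M^+_\gamma$ and $f_{\rho,w,g}\in\mathscr M_g^+$.*

*(b) If $m\in\mathscr M^-(\gamma_0,c)$ with $c\le\frac14$, then $f_{w,w,g}\in\mathscr M^-(\gamma_0,c)$.*

*(c) If $m\in\mathscr M^{\max}(\gamma_0,\frac14)$, then $f_w$ and $f_{w,w,1}$ also belong to this class.*

*Proof.* Choose $\varepsilon$ small, and then $\rho_0<\theta_0$ with $\rho_0^{\gamma_0}\le\varepsilon$. Subtract $(x-\theta_0)/4$ from either function. The result is non-decreasing on each of three consecutive pieces:

- to the left of $\theta_0-\rho$, where it is at most zero;
- on $[\theta_0-\rho,\theta_0)$, where it lies between $0$ and $(w+w^g)/4\le\varepsilon/2$;
- from $\theta_0$ onward, where it is at least $\varepsilon/2$.

So both functions are in $\mathscr M$, and their signs change at the stated points. They are within $2\varepsilon+2\rho_0$ of $m$ in $L_1$, hence in $B$ for small $\varepsilon$.

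For (a), the claim about $f_\rho$ follows from (10). The claim about $f_{\rho,w,g}$ is immediate on $[\theta_0-w,\theta_0)$. For $x\ge\theta_0$, (10) and subadditivity give
$$m^\varepsilon(x)\ge\tfrac14\{(x-\theta_0)^g+w^g\}\ge\tfrac14(x-\theta_0+w)^g.$$

Part (b) follows from (10), since $f_{w,w,g}=m^\varepsilon$ to the left of $\theta_0-w$.

For (c), first let $u\le w$. The right side of $f_w$ and the left side of $f_{w,w,1}$ have absolute value at least $\varepsilon/2\ge u^{\gamma_0}/4$. Now let $u>w$. For $f_w$, apply (10) directly. For $f_{w,w,1}$, use
$$|f_{w,w,1}(\theta_0-w\pm u)|\ge|m^\varepsilon(\theta_0\pm(u-w))|,$$
followed by (10) and subadditivity. ∎

Let $Q$ and $Q_j$ be the laws of the sample under $f_\rho$ and $f_{\rho,w_j,g_j}$. Put $\Lambda_j=dQ_j/dQ$ and $v_j=nw_j^{1+2g_j}$.

**Lemma 3.** *(a) If $w_i\le w_j$, then $\mathsf E_Q(\Lambda_i\Lambda_j)\le\exp\{(v_iv_jw_i/w_j)^{1/2}\}$.*

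*(b) Let $b<1$, $\lambda_n\to\infty$ and $\lambda_n=o(n)$. If $v_j=32(1+2g_j)\lambda_n$, then $\lambda_n^{-1}\log\Lambda_j\to1$ in $Q_j$-probability, uniformly over $g_j\in[\gamma_0,b]$.*

*Proof.* Write $h_j=h_{w_j,g_j}$. The likelihood ratio for one observation is $1+z_j$, where $z_j=Yh_j(X)/\{1+Yf_\rho(X)\}$. Under $Q$,
$$\mathsf Ez_j=0,\qquad\mathsf Ez_iz_j=\int\frac{h_ih_j}{1-f_\rho^2}.$$
We have $0\le h_j\le w_j^{g_j}/2$, and $|f_\rho|\le w_j/4$ on the support of $h_j$. So the integral is at most $w_i^{1+g_i}w_j^{g_j}$, which gives (a).

In (b), $\sup|z_j|\to0$ and $w_j^{1-g_j}\to0$ uniformly. Hence
$$n\mathsf E_Qz_j^2=(1+o(1))\frac{v_j}{16(1+2g_j)}=(2+o(1))\lambda_n.$$
Under $Q_j$, the mean of $\log\Lambda_j$ is $n\mathsf E_Q\{(1+z_j)\log(1+z_j)\}=(1+o(1))\lambda_n$, and its variance is $O(\lambda_n)$. Apply Chebyshev's inequality. ∎

We will also use the Cauchy–Schwarz bound
$$|\bar Q(A)-Q(A)|\le\tfrac12(\mathsf E_Q\bar\Lambda^2-1)^{1/2}, \tag{11}$$
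valid for any event $A$ and any average $\bar Q$ of the $Q_j$, with $\bar\Lambda=d\bar Q/dQ$.

### A.2 Proofs from Section 3

**Proof of Proposition 1.** Put $b_n=n^{-1/(1+2\gamma_-)}$ and
$$Z_n(u)=(2n/b_n)^{1/2}\{R_n(-ub_n)-R_n(0)\},\qquad0\le u\le1.$$
This is a normalized sum of the variables $-Y_i1\{-ub_n\le X_i<0\}$, and $nb_n\to\infty$. By the functional central limit theorem for classes changing with $n$ (van der Vaart 1998, Theorem 19.28), it converges weakly in the uniform norm to
$$W(u)+\frac{u^{1+\gamma_-}}{\sqrt2(1+\gamma_-)},$$
where $W$ is Brownian motion. The limit is continuous and, by the law of the iterated logarithm, takes negative values almost surely. So for each $\varepsilon>0$ there is $\zeta>0$ such that, with probability at least $1-\varepsilon$ for large $n$, we have $Z_n<-\zeta$ on some interval of length $\zeta$.

On $|\theta|\le\delta_n$, the difference $R_n(\theta)-R_n(0)$ has non-negative mean. Its deviations from the mean are uniformly $O_P\{(\delta_n/n)^{1/2}\}$, by the bracketing maximal inequality (van der Vaart 1998, Corollary 19.35). This is $o_P\{(b_n/n)^{1/2}\}$.

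Hence, with probability at least $1-2\varepsilon$ for large $n$, there is a subinterval of $[-b_n,0]$ of length $\zeta b_n$ on which $R_n$ is smaller than anywhere in $[-\delta_n,\delta_n]$. On this event no minimizer lies in $[-\delta_n,\delta_n]$, and the posterior mass of that interval is $O\{\delta_n/(\zeta b_n)\}$ uniformly in $\omega$. ∎

**Proof of Theorem 1.** Let $t^\star=\#\{i:X_i<\theta^\star\}$. Given the $X$'s, the reports are independent. For $x<\theta^\star$ and $\omega\ge0$,
$$\mathsf E(e^{\omega Y}\mid X=x)=\cosh\omega+m(x)\sinh\omega\le e^{\omega^2/2}.$$
So $E_{t^\star}$ has mean at most one. By Markov's inequality, $\hat t\ge t^\star$ with probability at least $1-\alpha$, and then $U_n\ge\theta^\star$. This proves (a).

For (b), choose $\tau\in(0,1)$ and $\varepsilon>0$ so that the limit superior in (8) is less than $(1-8\varepsilon)\tau$. Put
$$\lambda=\tau\lambda_n,\qquad r=r_n(\gamma,\lambda),\qquad p_0=p(\theta^\star),\qquad K=np_0r.$$
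Then $r\to0$, $K\to\infty$ and
$$Kc^2r^{2\gamma}=2(1+2\gamma)\lambda. \tag{12}$$

*Choice of windows.* For $g\in V_n$, take $l=\lceil\lambda\rceil$ and $j=\lceil Kn^{-2g/(1+2g)}\rceil$. Since $|g-\gamma|\le M/\log n$, this $j$ is of exact order $\lambda^{1/(1+2\gamma)}$. Therefore, uniformly over $g\in V_n$,
$$k/K\to1,\qquad\omega_i=(1+o(1))\,cr^\gamma(i/k)^g,\qquad\tfrac12\sum_i\omega_i^2=(1+o(1))\lambda.$$
The weight of the pair $(j,l)$ in (7) is $e^{-o(\lambda)}$.

*The signal.* Write $m_i=m(X_{(t^\star+i)})$ for $1\le i\le n-t^\star$. These numbers are non-negative and non-decreasing. Fix a sufficiently small $\delta>0$. For $i\le\delta n$, the number of observations in $[\theta^\star,\theta^\star+(1-\varepsilon)i/(np_0))$ is binomial with mean at most $(1-\varepsilon/2)i$. The probability that it reaches $i$ decays exponentially in $i$. A union bound and (2) show that, with probability tending to one, $n-t^\star>\delta n$ and
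$$m_i\ge(1-\varepsilon)\,cr^\gamma(i/K)^\gamma\quad\text{for }\varepsilon K\le i\le\delta n. \tag{13}$$
Condition on a design with these properties. By monotonicity, (13) extends to all $i\ge\varepsilon K$ if its right side is multiplied by $(\delta/2)^\gamma$.

For $t=t^\star+k+a\le n$ with $a\ge0$, let $S_t=\sum_{i\le k}\omega_im_{a+i}$. By (12) and (13), for large $n$,
$$S_t\ge\sum_{i\le k}\omega_im_i\ge(1-\varepsilon+o(1))Kc^2r^{2\gamma}\int_\varepsilon^1u^{2\gamma}du\ge(2-5\varepsilon)\lambda. \tag{14}$$
Say that $t$ is in block $b\in\{0,1,\dots\}$ if $bK\le a<(b+1)K$. Using (14) for $b=0$ and the extension of (13) for $b\ge1$, we find $c_1>0$ such that
$$S_t\ge c_1(1+b)^\gamma\lambda\quad\text{throughout block }b. \tag{15}$$

*The noise.* Put $\xi_i=Y_{(t^\star+i)}-m_i$. Let $W_b$ be the largest value of $|\sum_{i\in I}\xi_i|$ over integer intervals $I\subset(bK,(b+3)K]\cap[1,n-t^\star]$. The scales $\omega_i$ are non-negative and increasing, and $k\le2K$ for large $n$. Summation by parts gives, in block $b$ and for all $g\in V_n$,
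$$\Big|\sum_{i\le k}\omega_i\xi_{a+i}\Big|\le\omega_kW_b\le2cr^\gamma W_b.$$
Hoeffding's maximal inequality gives $P(W_b\ge x)\le2\exp\{-x^2/(32K)\}$. By (12), there is $c_2>0$ such that
$$P\big\{2cr^\gamma W_b>\varepsilon c_1(1+b)^\gamma\lambda\text{ for some }b\big\}\le2\sum_{b\ge0}e^{-c_2(1+b)^{2\gamma}\lambda}\to0.$$
Outside this event, (15) shows that the noise is at most $\varepsilon S_t$ for all $t$ and $g$ under consideration.

*Conclusion.* Let $\bar k$ be the largest of the chosen window lengths over $g\in V_n$. By (14), with probability tending to one, for all $t\ge t^\star+\bar k$ and all $g\in V_n$,
$$\log G_t(g,j,l)\ge(1-\varepsilon)(2-5\varepsilon)\lambda-(1+o(1))\lambda\ge(1-8\varepsilon)\lambda.$$
This event does not involve the prior. On it, (8) gives, for large $n$ and all these $t$,
$$E_t\ge\mu_n(V_n)\,e^{(1-8\varepsilon-o(1))\lambda}\ge1/\alpha_n.$$
Therefore
$$U_n\le X_{(t^\star+\bar k)}=\theta^\star+(1+o_P(1))\,r.$$
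Since $r=\tau^{1/(1+2\gamma)}r_n(\gamma,\lambda_n)$ and $\tau<1$, part (b) follows. ∎

**Proof of Corollary 1.** Set aside $n'=\lfloor\sqrt n\rfloor$ observations. From them, compute the bound $\tilde U$ with uniform prior and error level $1/L_{n'}$, and their empirical risk $\tilde R$. Put
$$h=(n')^{-1/5},\qquad\tilde\gamma=\frac{\log\{\tilde R(\tilde U+h)-\tilde R(\tilde U)\}}{\log h}-1,$$
taking $\tilde\gamma=\frac12$ if this is undefined or outside $(0,1)$. Let $U_n'$ be (7) computed from the other observations, with $\mu$ the equal mixture of the uniform law and a point mass at $\tilde\gamma$. Theorem 1, applied conditionally on the observations set aside, gives the coverage and the price.

Now suppose that $m(\theta^\star+u)$ is of exact order $u^\gamma$. With probability tending to one, $0\le\tilde U-\theta^\star\le h$. By (1), $R(\tilde U+h)-R(\tilde U)$ is then of exact order $h^{1+\gamma}\ge(n')^{-2/5}$. Since $\sup|\tilde R-R|=O_P\{(n')^{-1/2}\}$, there is an $M$ such that $\tilde\gamma\in V_n$ with probability tending to one.

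On that event $\mu(V_n)\ge\frac12$, so (8) holds for every diverging $\lambda_n=o(n)$. As $\lambda_n$ may diverge arbitrarily slowly, the $O_P$ statement follows. ∎

**Proof of Theorem 2.** *Sufficiency of the dimension condition.* For each pair of rationals $0<s<s'$, cover $\{d\le s\}$ by countably many subsets of $(0,1)$ with upper box dimension less than $s'$. List all the non-empty sets so obtained, together with $(0,1)$, as $\Gamma_1,\Gamma_2,\dots$, with repetitions if necessary. Let $\mu_{i,h}$ be uniform on a maximal $2^{-h}$-separated subset of $\Gamma_i$, and put
$$\mu=\sum_{i,h\ge1}\frac{\mu_{i,h}}{i(i+1)\,h(h+1)}.$$
This link between packing dimension and the local mass of a measure is known in fractal geometry; see Cutler (1995) and, in terms of code length, Lutz and Lutz (2018).

For $\gamma\in\Gamma_i$, take $M=1$ and $h=\lceil\log_2\log n\rceil$. Then $V_n$ contains a support point of $\mu_{i,h}$, so
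$$\log\{1/\mu(V_n)\}\le(\overline{\dim}_B\Gamma_i+o(1))L_n.$$
Thus (8) holds with $\lambda_n=s'L_n$ for every rational $s'>d(\gamma)$, both for fixed $\alpha$ and for $\alpha_n=1/L_n$. Theorem 1 gives statement 2 with the first choice and statement 1 with the second.

*Necessity.* Fix a statistic $T_n$ and $s>0$, and use (4) with $c=\frac14$ and $p(\theta^\star)=1$. Let $\Gamma$ be the set of $\gamma$ such that
$$\limsup_nP_m\{|T_n-\theta(m)|>r_n(\gamma,sL_n)\}<\tfrac13\quad\text{for every }m\in\mathscr M_\gamma^+.$$
Under statement 1 or 2, $\Gamma$ contains $\{d<s\}$; for statement 2 this uses $\alpha<\frac13$. As $s$ is arbitrary, it suffices to show that $\dim_P\Gamma\le s$.

Apply Lemma 1 with $\mathscr F=\mathscr M^+_\gamma$, $B_0=\mathscr M$ and $e_{n,N}=r_n(\gamma,sL_n)$. It assigns a pair $(B,N)$ to each $\gamma\in\Gamma$, and so divides $\Gamma$ into countably many sets $\Gamma_{B,N}$. Apart from at most one point, $\Gamma_{B,N}$ is covered by the sets
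$$\Gamma'=\Gamma_{B,N}\cap[a,b],\qquad a,b\text{ rational},\quad\inf\Gamma_{B,N}<a<b<1.$$
We show that each such $\Gamma'$ has upper box dimension at most $s$.

Suppose not, and choose $s<s_1<s_2<s_3<\overline{\dim}_B\Gamma'$. Put $\delta_n=L_n/\log n$. Since $\delta_{n+1}/\delta_n\to1$ and $\log(1/\delta_n)\sim L_n$, for infinitely many $n$ the set $\Gamma'$ contains $\delta_n$-separated points
$$g_1<\dots<g_J,\qquad J\ge e^{s_3L_n}.$$
From now on, $n$ tends to infinity along these values.

Pick $\gamma_0\in\Gamma_{B,N}$ with $\gamma_0<a$, and pick $m\in B\cap\mathscr M^+_{\gamma_0}$. Apply Lemma 2 with $\rho=\rho_0$ and $w_j=r_n(g_j,s_1L_n)$. For large $n$,
$$f_\rho\in B\cap\mathscr M_{\gamma_0}^+,\qquad f_{\rho,w_j,g_j}\in B\cap\mathscr M^+_{g_j},$$
so (9) applies to each of these functions with its own index.

Let $A=\{T_n<\theta_0-r_n(\gamma_0,sL_n)\}$. For large $n$ and all $j$, since $g_j\ge a>\gamma_0$,
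$$w_j-r_n(g_j,sL_n)\ge\{1-(s/s_1)^{1/3}\}\,w_j>r_n(\gamma_0,sL_n).$$
Hence
$$Q(A)\le\tfrac13,\qquad Q_j(A)\ge\tfrac23\quad(j=1,\dots,J). \tag{16}$$

We contradict (16) by a truncated second-moment argument of the kind used by Ingster and Suslina (2003). We have $v_j=32(1+2g_j)s_1L_n$ and
$$\log w_j=-\frac{\log n}{1+2g_j}+O(\log L_n).$$
So for $i<j$,
$$w_i/w_j\le\exp\{-\tfrac29L_n+O(\log L_n)\}.$$
Lemma 3(a) now gives $\max_{i\ne j}\mathsf E_Q(\Lambda_i\Lambda_j)\le1+o(1)$. Define
$$\tilde\Lambda=\frac1J\sum_{j=1}^J\Lambda_j\,1\{\Lambda_j\le e^{s_2L_n}\}.$$
Lemma 3(b) gives $\mathsf E_Q\tilde\Lambda\to1$, while
$$\mathsf E_Q\tilde\Lambda^2\le e^{s_2L_n}/J+1+o(1)\to1.$$
Therefore $\mathsf E_Q|\tilde\Lambda-1|\to0$, and (16) implies
$$\tfrac13\ge\frac1J\sum_jQ_j(A^c)\ge\mathsf E_Q(\tilde\Lambda1_{A^c})\ge\tfrac23-o(1).$$
This is a contradiction. ∎

**Proof of Theorem 3.** If $\mu$ has an atom at $\gamma$ and $\alpha$ is fixed, then (8) holds for every diverging $\lambda_n=o(n)$. This proves sufficiency.

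Conversely, let $T_n$ have the stated properties. Since $\alpha<\frac13$, Lemma 1 applies to $\mathscr M_\gamma^+$ with $e_{n,N}=Nn^{-1/(1+2\gamma)}$, for each $\gamma\in\Gamma$. We show that only finitely many indices receive any given pair $(B,N)$.

Suppose that $\gamma_0<g_1<\dots<g_J$ share a pair, where $J\ge3\exp(8N^3)$ is fixed. Apply Lemma 2 to some $m\in B\cap\mathscr M^+_{\gamma_0}$, with $\rho=\rho_0$ and $w_j=2Nn^{-1/(1+2g_j)}$. For large $n$, (16) holds with
$$A=\{T_n<\theta_0-Nn^{-1/(1+2\gamma_0)}\}.$$
Here $v_j\le8N^3$, and $w_i/w_j\to0$ for $i<j$. For the equal-weight average of the $Q_j$, Lemma 3(a) gives
$$\mathsf E_Q\bar\Lambda^2\le J^{-1}\exp(8N^3)+1+o(1)\le\tfrac43+o(1).$$
The right side of (11) is then less than $\frac13$ for large $n$, contradicting (16). ∎

### A.3 Proofs from Section 4

**Proof of Theorem 4(a).** We enumerate hypotheses that the data can refute, a device used by Cover (1973) and Dembo and Peres (1994). We may assume that $\Gamma$ is non-empty and that $2\le a_n\le\log n$ for large $n$.

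Let $F$ and $F_n$ be the true and empirical distribution functions of $X$. For $\gamma\in\Gamma$ and rational $c>0$, let $H(+,\gamma,c)$ be the hypothesis
$$R(\theta)-R(\theta^\star)\ge c\{F(\theta)-F(\theta^\star)\}^{1+\gamma}\quad\text{for all }\theta>\theta^\star.$$
By (1), every $P\in\mathscr P_\gamma^+$ satisfies this for some $c$. Conversely, the hypothesis implies $P\in\mathscr P^+_\gamma$, because its left side is at most $m(\theta)\{F(\theta)-F(\theta^\star)\}$.

Accept the hypothesis if some $t$ satisfies $R_n(t)\le\min R_n+n^{-1/4}$ and
$$R_n(\theta)-R_n(t)\ge c\{F_n(\theta)-F_n(t)\}^{1+\gamma}-n^{-1/4}\quad\text{for all }\theta>t.$$
Both $R_n-R$ and $F_n-F$ are uniformly $O_P(n^{-1/2})$. So a true hypothesis is accepted with probability tending to one, by taking $t=\theta^\star$. A false one is violated strictly at some fixed $\theta>\theta^\star$. All near-minimizers $t$ converge to $\theta^\star$ in probability, and $R$ and $F$ are continuous, so it is rejected with probability tending to one.

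Compute $U_n$ with $\alpha_n=1/a_n$ and a prior having an atom at each point of $\Gamma$. Attach to $H(+,\gamma,c)$ the interval
$$[\,U_n-a_nn^{-1/(1+2\gamma)},\ U_n\,],$$
taken to be empty if $U_n=\infty$. If the hypothesis is true, Theorem 1 with $\lambda_n=a_n$ shows that this interval contains $\theta^\star$ with probability tending to one. Define the hypotheses $H(-,\gamma,c)$, their tests and their intervals by reflecting $(X,Y)$ to $(-X,-Y)$.

List all the hypotheses as $H_1,H_2,\dots$. Take the largest $J\in\{0,\dots,n\}$ such that the intervals of the accepted hypotheses among $H_1,\dots,H_J$ have a common point. An intersection of no intervals is understood to be $\mathbb R$. Let $T_n$ be the common point nearest zero.

If $P\in\mathscr P^+_\gamma\cup\mathscr P^-_\gamma$, then some $H_{j_0}$ with index $\gamma$ is true. With probability tending to one, the accepted hypotheses among the first $j_0$ are exactly the true ones, and all their intervals contain $\theta^\star$. Then $J\ge j_0$, so $T_n$ and $\theta^\star$ both lie in the interval attached to $H_{j_0}$. ∎

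**Proof of Theorem 4(b).** Suppose that such an estimator exists. We use Lemma 1 twice.

First apply it to each $\mathscr M^+_\gamma$, $\gamma\in\Gamma$, with $e_{n,N}=Nb_n(\gamma)$. An uncountable set $\Gamma_1$ of indices share one pair $(B,N)$. Choose $\gamma_0\in\Gamma_1$ with uncountably many points of $\Gamma_1$ above it. Take $m\in B\cap\mathscr M_{\gamma_0}^+$, choose $\varepsilon$ with $m^\varepsilon\in B$, and set $c=\varepsilon/4$. For each $\gamma\in\Gamma_1$ above $\gamma_0$, the closed set
$$\mathscr F_\gamma=\mathscr M^-(\gamma_0,c)\cap\mathscr M^+_\gamma$$
meets $B$, because it contains $m^\varepsilon$.

At every member of $\mathscr F_\gamma$, the steep left side guarantees the rate $b_n(\gamma_0)$. So apply Lemma 1 again, to $\mathscr F_\gamma$, with $B_0=B$ and $e_{n,N'}=N'b_n(\gamma_0)$. Two indices $\gamma_1<\gamma_2$ must share a pair $(B',N')$, where $B'\subset B$.

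Choose $\bar\gamma\in(\gamma_1,\gamma_2)$ and put $w=n^{-1/(1+2\bar\gamma)}$. Apply Lemma 2(a) and (b) to a member of $B'\cap\mathscr F_{\gamma_1}$. For large $n$,
$$f_w\in B\cap\mathscr M^+_{\gamma_1},\qquad f_{w,w,\gamma_2}\in B'\cap\mathscr F_{\gamma_2}.$$
With probability at least $\frac23$, the error is at most $Nb_n(\gamma_1)$ under the first function. With the same probability, it is at most $N'b_n(\gamma_0)$ under the second. Both bounds are $o(w)$, while the two MCIDs are $w$ apart. So the two probabilities of $\{T_n<\theta_0-w/2\}$ differ by at least $\frac13$.

But $nw^{1+2\gamma_2}\to0$, so Lemma 3(a) and (11) show that this difference tends to zero. ∎

**Proof of Theorem 5.** If the conclusion fails, then Lemma 1 applies to $\mathscr M^{\max}(\gamma,\frac14)$ with $e_{n,N}=\frac1{10}n^{-1/3}$, and gives a pair $(B,N)$. Put $w=\frac3{10}n^{-1/3}$. By Lemma 2(c), for large $n$ both $f_w$ and $f_{w,w,1}$ lie in $B\cap\mathscr M^{\max}(\gamma,\frac14)$. Their probabilities of $\{T_n<\theta_0-w/2\}$ therefore differ by at least $\frac13$. Lemma 3(a) and (11) bound the difference by $\frac12(e^{0.027}-1)^{1/2}<\frac13$, a contradiction. ∎
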